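# Resolution limits for inferring force and noise in underdamped stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can the force $F(x,v)$ and the noise field $\sigma\sigma^{\mathsf T}(x,v)$ of an underdamped Langevin equation be inferred from positions recorded for a time $\tau$, at intervals $\Delta t$, with errors of size $\eta$? We study the optimal worst-case mean absolute error on a fixed, well-sampled region of phase space. The systems are $d$-dimensional, stationary and exponentially mixing, with $F\in C^s$, $\sigma\in C^{s+1}$ and $s>1$. Up to logarithms, the force error is $\ell^s$, where $\ell$ is the largest of $\tau^{-1/(2s+2d)}$, $\Delta t^{1/2}$ and an error scale, capped at one. The error scale is $(\eta^2\Delta t)^{1/8}$ for independent, centred, sub-exponential errors, and $\eta^{1/(s+4)}$ for arbitrary errors of mean square $\eta^2$. Unless the duration is the limiting factor, the error on the noise field is $\ell^{s+1}$, again up to logarithms. One explicit estimator attains all these rates. The limit for arbitrary errors persists with infinite data, because distinct Langevin systems can follow each other closely in mean square for all time.

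---

The motion of cells, animals and other macroscopic agents is often modelled by a second-order stochastic equation whose force and noise depend on both position and velocity. Experiments record only positions, at a finite frame rate and with a finite precision. For overdamped dynamics, the accuracy of force inference can be related to the information in the trajectory [2]. In the underdamped case, one argument of the unknown functions is never observed, and replacing it by finite differences creates systematic errors [3–5].

Brückner, Ronceray and Broedersz removed the leading errors with their Underdamped Langevin Inference [1]. Their estimators assume time-uncorrelated measurement errors and retain a bias of order $\Delta t+\eta^2/\Delta t^2$ [1,6]. They break down when $\eta$ reaches the displacement per frame. Other approaches to finitely many parameters use corrected contrasts [7], time-shifted increments [8] or instrumental variables [9]. Nonparametric estimators exist for error-free observations of integrated and kinetic diffusions [10,11], and for noisy observations of first-order diffusions [12]. These results leave open which limitations belong to the estimators and which belong to the data. They also leave open what survives when the errors are correlated with each other or with the motion.

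Here we answer both questions for smooth force and noise fields. We construct an estimator that tolerates independent errors far above the displacement per frame, and we prove that no method improves on it by more than logarithmic factors. We then do the same for errors of which only the mean square is known. They turn out to obey a different law.

We consider a stationary solution $z=(x,v)\in\mathbb R^{2d}$ of the Itô equation
$$dx=v\,dt,\qquad dv=F(x,v)\,dt+\sigma(x,v)\,dW, \tag{1}$$
and write $D=\sigma\sigma^{\mathsf T}$. Errors are measured by $\|f\|=\int_K|f|\,dz$, where $K=[-1,1]^{2d}$. Fix $s>1$ and a sufficiently large $L\ge L_0(s,d)$. The class $\mathcal C$ consists of the systems with the following properties.

- **Smoothness.** $F$ and $\sigma$ are locally Lipschitz and bounded by $L(1+|z|)^L$. On $2K$, the $C^s$ norm of $F$ and the $C^{s+1}$ norm of $\sigma$ are at most $L$.
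- **Sampling.** The stationary law $\pi$ has a density between $1/L$ and $L$ on $2K$, and $\int e^{|z|/L}d\pi\le L$.
- **Mixing.** The transition probabilities satisfy $\int|P_t(z,\cdot)-\pi|_{\rm TV}\,\pi(dz)\le Le^{-t/L}$.

The data are $y(k\Delta t)=x(k\Delta t)+\eta_k$ for $0\le k\Delta t\le\tau$. We treat two kinds of measurement error.

- **Independent errors.** The $\eta_k$ are centred and independent of each other and of the dynamics, with $(\mathbb E|\eta_k|^q)^{1/q}\le Lq\eta$ for all $q\ge1$. Their laws are unknown and may vary with $k$.
- **Arbitrary errors.** We assume only that $\mathbb E|\eta_k|^2\le\eta^2$ for each $k$. The errors may be biased, correlated, and dependent on the entire trajectory.

For each kind, let $R_F=\inf_{\hat F}\sup\mathbb E\|\hat F-F\|$. The infimum is over all estimators, and the supremum is over $\mathcal C$ and all admissible errors. Define $R_D$ in the same way.

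**The resolution limit –** The instrument sets a scale
$$\ell_0=\min\big\{1,\max(\Delta t^{1/2},\ell_{\rm err})\big\},\qquad \ell_{\rm err}=\begin{cases}(\eta^2\Delta t)^{1/8}&\text{for independent errors,}\\ \eta^{1/(s+4)}&\text{for arbitrary errors.}\end{cases}$$
Including the finite duration, put $\ell=\max\{\ell_0,\tau^{-1/(2s+2d)}\}$.

**Theorem 1.** *There are $c,C>0$, depending only on $s,d,L$, such that for both kinds of error and all $\tau\ge1$, $\Delta t>0$, $\eta\ge0$,*
$$c\Big(\frac{\ell}{\log^3(2+\tau)}\Big)^{s}\le R_F\le C\ell^{s},\qquad R_D\le C\ell^{s+1}.$$
*If $\tau\ge\ell_0^{-(2s+2d)}$, then also*
$$R_D\ge c\Big(\frac{\ell}{\log^3(2+\tau)}\Big)^{s+1}.$$
*For independent errors, the lower bounds already hold for Gaussian errors of known variance.*

The threshold $\eta\sim v\Delta t$ of Ref. [1] is therefore a property of the estimator used there. With independent errors, both fields are recovered whenever $\tau\to\infty$, $\Delta t\to0$ and $\eta^2\Delta t\to0$. The errors may even exceed the size of the system. On the other hand, at fixed $\Delta t$ the worst-case error cannot decay faster than a power of $\log\tau$.

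The theorem also tells us how to use $n$ equally spaced frames with independent errors of order one. Among $\Delta t\in[1/n,1]$, the best choice up to logarithms is $\Delta t=n^{-8/(2s+2d+8)}$. It gives a force error of order $n^{-s/(2s+2d+8)}$ and lies in the regime $\eta\gg v\Delta t$.

**Reaching the limit –** Our estimator combines four known ideas: local averaging of frames [13], extrapolation over several lags [14], local polynomial fitting [15], and test functions evaluated in the past [8,9]. To remove the bias of nonlinear terms without knowing the error law, we compute each factor of a monomial from a different set of frames.

Let $p=\lceil s\rceil$, $m=\lceil\ell^2/\Delta t\rceil$ and $h=pm\Delta t$. For a group $i$ and a lag $j$, both in $\{1,\dots,p\}$, define
$$\bar y_{ij}(t)=\frac1m\sum_{k=0}^{m-1}y\big(t+j(pk+i)\Delta t\big),$$
$$\hat z_{ij}(t)=\Big(\bar y_{ij}(t),\ \frac{\bar y_{ij}(t+jh)-\bar y_{ij}(t)}{jh}\Big),\qquad \hat a_{ij}(t)=\frac{\bar y_{ij}(t+2jh)-2\bar y_{ij}(t+jh)+\bar y_{ij}(t)}{(jh)^2}.$$
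Use the first $N=\lfloor\ell^{-2s-2d}/\bar h\rfloor$ consecutive blocks of length $\bar h=(3p+2)h$. They fit in $[0,\tau]$.

To estimate at $z_0\in K$, take the bandwidth $\delta=A\ell$, with $A=A(s,d,L)$ large. Let $b(\zeta)$ be the vector of monomials of degree at most $p$, and let $\chi(\zeta)=(1-|\zeta|)_+$. In the block starting at $t_0$, set
$$t=t_0+2h,\qquad \hat z=\hat z_{11}(t_0),\qquad \hat\zeta=(\hat z-z_0)/\delta,\qquad w=\chi(\hat\zeta)\,b(\hat\zeta).$$
With $\omega_j=(-1)^{j-1}\binom pj$, represent the monomial $\zeta_{\mu_1}\cdots\zeta_{\mu_k}$, the force and the noise field by
$$\hat b_{\mu_1\dots\mu_k}=\sum_j\omega_j\prod_{i=1}^k\frac{(\hat z_{ij}(t)-z_0)_{\mu_i}}{\delta},\qquad \hat a=\sum_j\omega_j\hat a_{1j}(t),\qquad \hat d=\sum_j\omega_j\frac{jh}{\kappa}\,\hat a_{1j}(t)\hat a_{2j}(t)^{\mathsf T}.$$
The constant $\kappa\in[1/6,2/3]$ is given in Eq. (S1). Collect all $(\hat z_{ij}(t)-\hat z)/\ell$ and $\ell\hat a_{ij}(t)$ in a vector $\nu$, and discard the block if $|\nu|>1/\ell$.

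For each component $\hat f$ of $\hat a$ or $\hat d$, solve the linear system
$$\sum_{\rm blocks}w\,\big(\hat f-\hat b\cdot\hat\Theta\big)=0. \tag{2}$$
The estimate at $z_0$ is the coefficient of the constant monomial, clipped to the range allowed by $\mathcal C$. We return zero if the system is singular, or if $\ell$ exceeds a small constant. The force estimate requires no estimate of $\sigma$.

**Correlated measurement errors –** Drift estimators can be unstable under uniformly small changes of the path [16]. The next result measures the instability of the inverse problem itself, in a mean-square distance between processes of the type introduced in [17].

**Theorem 2.** *Let $0<\eta\le1$.*

*(a) If two systems in $\mathcal C$ can be realized on one probability space with $\mathbb E|x(t)-x'(t)|^2\le\eta^2$ for all $t$, then*
$$\|F-F'\|\le C\eta^{s/(s+4)},\qquad \|D-D'\|\le C\eta^{(s+1)/(s+4)}.$$

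*(b) There is such a pair, jointly stationary, for which*
$$\|F-F'\|\ge c\lambda^{s},\qquad \|D-D'\|\ge c\lambda^{s+1},\qquad \lambda=\frac{\eta^{1/(s+4)}}{\log^3(2+1/\eta)}.$$

An exact recording of one member of this pair is also a recording of the other, with errors of size $\eta$. No duration and no frame rate can distinguish the two situations.

**Invisible ripples –** The limits imposed by the instrument all come from one construction. We give the force and noise a periodic ripple in velocity, of half-period $\lambda$, and compare its two signs. Shifting the velocity by any odd multiple of $\lambda$ reverses the ripple. If the ripple is absent during two short intervals, we can apply such a shift in the first interval and undo it in the second.

The law of the data depends analytically on the size of the shift, and it is the same at every odd multiple of $\lambda$. When $\lambda$ is below the resolution, this forces it to be almost the same at zero. An inclusion–exclusion identity supplies the ripple-free intervals at exponentially small cost. The two signs thus produce almost identical data, with all nonlinear effects included. A transport inequality then turns this agreement into the pair of Theorem 2.

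In summary, one scale $\ell$ governs the recovery of smooth underdamped force fields, and for long recordings it governs the noise field as well. Independent errors enter through $\eta^2\Delta t$ and can be offset by faster imaging. Arbitrary errors impose a floor that more data cannot lower. These are worst-case statements over a smoothness class, and a correct finite basis may allow better accuracy. The estimator uses $s$, $L$ and the bound $\eta$. We have not determined the exact logarithmic factors, or the optimal error on $D$ for short recordings.

---

# Supplementary Material

Section 1 proves the upper bounds. Section 2 constructs the rippled systems. Section 3 proves the lower bounds due to duration, discreteness and independent errors. Section 4 treats arbitrary errors.

Constants depend only on $s,d,L$ and, where relevant, on the order $q$ of a moment. A function is in $C^r$ if its derivatives of order $\lceil r\rceil-1$ are Hölder with exponent $r+1-\lceil r\rceil$. We use $|\mu|_{\rm TV}=\sup_{|f|\le1}|\int f\,d\mu|$, and for kernels we also take the supremum over the initial state. KL denotes relative entropy.

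## 1 Derivation of the upper bounds

We may assume that $\ell$ is small. Then $\Delta t\le\ell^2$, $\ p\ell^2\le h\le2p\ell^2$ and $N\asymp\ell^{-2s-2d-2}$. Sections 1.1–1.3 concern independent errors, including the case $\eta=0$.

### 1.1 Local averages

Put $H=jh$. In the absence of errors, every coordinate of $\hat z_{ij}(t)$ is an average of the corresponding coordinate of $z(t+Hu)$ over $u\in[0,3]$. The averaging probability measure does not depend on $j$. Also,
$$\hat a_{ij}=\frac1H\int g_i\Big(\frac{t'-t}{H}\Big)dv(t')=-\frac1H\int_0^3g_i'(u)\,v(t+Hu)\,du,\qquad \kappa:=\int g_1g_2. \tag{S1}$$
Here $g_i$ is the average over $k$ of the tent $(1-|u-1|)_+$ translated by $(pk+i)\Delta t/h$. Two tents offset by less than one have overlap in $[1/6,2/3]$, so $\kappa$ lies in this interval.

By the Marcinkiewicz–Zygmund inequality, the error in each $\bar y_{ij}$ has $L^q$ norm at most
$$C\eta/\sqrt m\le C(\eta^2\Delta t)^{1/2}/\ell\le C\ell^3.$$
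Stationarity, the growth bound and the Burkholder inequality show that the oscillation of $z$ over a block is $O(\ell)$ in every $L^q$. Therefore, in every $L^q$,
$$\hat z-z(t_0),\quad \hat z_{ij}(t)-z(t_0),\quad z(t)-z(t_0)\ =\ O(\ell),\qquad \nu=O(1). \tag{S2}$$

Each of the following events thus has probability $O(\ell^q)$ for every $q$:

- the block is discarded;
- $w\ne0$ although $z(t_0)\notin\frac54K$;
- the trajectory starts the block in $\frac54K$ and leaves $\frac32K$ during it.

There are polynomially many blocks, and the estimates are clipped. We may therefore analyse the following modification, which changes the estimator with probability $O(\ell^q)$.

No block is discarded, and $w=0$ if $z(t_0)\notin\frac54K$. Within each block, the trajectory starts from the true $z(t_0)$ and uses the true $W$, but $F$ and $\sigma$ are multiplied by a smooth cutoff supported in $2K$ and equal to one on $\frac32K$.

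The coefficients are now globally $C^s$ and $C^{s+1}$. Blocks starting in $\frac54K$ stay in a fixed bounded set, and for them (S2) holds conditionally on $\mathcal F_{t_0}$. Here $\mathcal F_t$ is generated by $z(0)$, and by the noise and errors up to time $t$.

### 1.2 Bias of the local estimates

**Lemma 1.** *For a modified block starting in $\frac54K$,*
$$\mathbb E[\hat a\mid\mathcal F_t]=F(z(t))+O(\ell^s),\qquad \mathbb E[\hat d\mid\mathcal F_t]=D(z(t))+O(\ell^{s+1}),$$
$$\mathbb E[\delta^k\hat b_{\mu_1\dots\mu_k}\mid\mathcal F_t]=\prod_{i=1}^k(z(t)-z_0)_{\mu_i}+O(\ell^{s+1}).$$

*Proof.* For fixed $j$, different groups use disjoint frames, all later than $t$. Each product contains at most one factor per group, and each factor is affine in the errors. The errors therefore drop out of these expectations exactly.

Let $z^\circ$ start from $z(t)$ and use the same $W$. Its coefficients are the Taylor polynomials of $F$ and $\sigma$ at $z(t)$, of degrees $p-1$ and $p$, multiplied by a fixed smooth cutoff equal to one near $z(t)$. The Burkholder and Gronwall inequalities give, in every $L^q$,
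$$\sup_{[t,t+3ph]}|z-z^\circ|=O\big(h\cdot h^{s/2}+h^{1/2}h^{(s+1)/2}\big)=O(\ell^{s+2}).$$
By (S1), replacing $z$ by $z^\circ$ changes $\hat a_{ij}$ by $O(\ell^s)$. Since $\hat a_{ij}=O(1/\ell)$, it changes $\hat d$ by $O(\ell^{s+1})$. It changes $\delta^k\hat b$ by $O(\ell^{s+2})$.

The coefficients of $z^\circ$ have uniformly bounded derivatives of every positive order. By repeated use of Dynkin's formula and the Markov property, expectations of products of coordinates of $z^\circ(t+Hu_1),\dots,z^\circ(t+Hu_k)$ are smooth in $H\in[0,1]$. Their derivatives are bounded uniformly in $u_i\in[0,3]$.

The same is true of $\mathbb E\hat a_{1j}$ and $H\,\mathbb E\hat a_{1j}\hat a_{2j}^{\mathsf T}$. Indeed, by (S1), each is $1/H$ times a smooth function, which vanishes at $H=0$ because $\int g_i'=0$. Their limits at $H=0$ are $F(z(t))$ and, by the Itô isometry, $\kappa D(z(t))$.

Finally, $\sum_j\omega_jG(jh)=G(0)+O(h^p)$ for any function $G$ with bounded $p$-th derivative, and $h^p=O(\ell^{s+1})$. ∎

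### 1.3 Independent errors

Let $f$ be a component of $F$, with $r=s$, or of $D$, with $r=s+1$. Let $\Theta$ be the coefficients of its Taylor polynomial of degree $\lceil r\rceil-1$ at $z_0$, in the basis $b((z-z_0)/\delta)$. Set
$$e=\hat f-\hat b\cdot\Theta,\qquad \hat B=\frac1{N\delta^{2d}}\sum w\hat b^{\mathsf T},\qquad \hat S=\frac1{N\delta^{2d}}\sum we.$$
Equation (2) reads $\hat B(\hat\Theta-\Theta)=\hat S$.

*The matrix.* Put $\zeta=(z(t_0)-z_0)/\delta$. By (S2), all rescaled state estimates equal $\zeta+O(1/A)$ in conditional $L^q$. For $|\zeta|>2$, the conditional probability that $w\neq0$ is at most $C(A|\zeta|)^{-q}$. Hence
$$\mathbb E[w\hat b^{\mathsf T}\mid\mathcal F_{t_0}]=\chi(\zeta)b(\zeta)b(\zeta)^{\mathsf T}+O\big(A^{-1}(1+|\zeta|)^{-2d-1}\big),$$
with a constant independent of $A$.

Integrate against the stationary density. Then $\mathbb E\hat B$ is within $O(1/A)$ of a symmetric matrix bounded below by $L^{-1}\int\chi\, bb^{\mathsf T}$, which is positive definite. Fix $A$ so large that the least singular value of $\mathbb E\hat B$ is at least some constant $3c_0>0$.

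The same tail bound gives
$$\mathbb E|w|^2+\mathbb E|w\hat b^{\mathsf T}|^2+\mathbb E|w\hat b^{\mathsf T}|^4\le C\delta^{2d},\qquad \mathbb E\big[|w|\,(|z(t)-z_0|^r+\ell^r)\big]\le C\delta^{2d}\ell^r. \tag{S3}$$
The conditional mean of a summand given $\mathcal F_{t_0}$ depends only on $z(t_0)$. The Markov property, (S3) and the covariance inequality for mixing processes [18] therefore bound the covariance of entries $k$ blocks apart by $C\min\{\delta^{2d},e^{-c(k-1)\bar h}\}$. Summing,
$$\mathbb E|\hat B-\mathbb E\hat B|^2\le\frac{C\log(1/\ell)}{N\bar h\,\delta^{2d}}\le C\ell^{2s}\log(1/\ell)\le C\ell^{s+1},$$
where the last step uses $s>1$. Thus the least singular value of $\hat B$ is at least $2c_0$, except with probability $C\ell^{s+1}$.

*The residual.* Lemma 1 and (S2) give
$$|\mathbb E[e\mid\mathcal F_t]|\le C(|z(t)-z_0|^r+\ell^r),\qquad \mathbb E[e^2\mid\mathcal F_t]\le C\ell^{2(r-s-1)}.$$
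Since $w$ is $\mathcal F_t$-measurable, the terms $w(e-\mathbb E[e\mid\mathcal F_t])$ are martingale differences. By (S3),
$$\mathbb E|\hat S|\le C\ell^r+C(N\delta^{2d})^{-1/2}\ell^{r-s-1}\le C\ell^r.$$
The clipped estimate therefore has mean absolute error at most $C\ell^r+C\ell^{s+1}\le C\ell^r$. Integration over $z_0$ proves the upper bounds for independent errors.

### 1.4 Arbitrary errors

Now $\eta\le\ell^{s+4}$. We compare the actual sums with those computed from the true, error-free positions, applying the discarding rule to both.

Each of $w\hat b^{\mathsf T}$, $\ell w\hat a$ and $w\hat d$ is $\chi(\hat\zeta)$ times a polynomial in $(\hat\zeta,\nu)$. The polynomial has bounded coefficients and degree at most $p$ in $\nu$. The errors change $(\hat z/\ell,\nu)$ by a vector whose length $\rho$ does not depend on $z_0$ and satisfies
$$\mathbb E\rho^2\le C\eta^2/\ell^6\le C\ell^{2s+2}.$$

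Let $\nu_0$ be the error-free value of $\nu$. If $\rho\le1$ and $|\nu_0|\le1/\ell-1$, neither block is discarded, and each summand changes by at most $C\rho(1+|\nu_0|)^p$. The complementary event has probability at most $C\ell^{2s+2}$. On it, the discarding rule bounds the change by $C\ell^{-p}$.

In both cases, the change vanishes unless $z_0$ lies in one of two balls of radius $\delta$. By Cauchy–Schwarz, (S2) and $p\le s+1$, each normalized sum therefore changes by at most
$$C\ell^{s+1}+C\ell^{2s+2-p}\le C\ell^{s+1}$$
in $L^1(dz_0\otimes\mathbb P)$.

Since $|\Theta|\le C$, the residual $\hat S$ changes by at most $C\ell^r$ in this norm. By Markov's inequality, $\hat B$ moves by more than $c_0$ only on a set of measure $C\ell^{s+1}$. Section 1.3, applied with $\eta=0$, now gives the upper bounds of Theorem 1.

For Theorem 2(a), choose $\tau$ and $\Delta t$ so that $\ell=\eta^{1/(s+4)}$. The data $y=x$ are admissible for both systems. Apply the upper bounds to each and use the triangle inequality. ∎

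## 2 Construction of the rippled systems

### 2.1 Force and noise fields

All our examples have the form
$$dx=(u+\varphi(u))\,dt,\qquad du=(-x-u+G(x,u))\,dt+dW, \tag{S4}$$
with $|G|,|\nabla G|,|\varphi|,|\nabla^2\varphi|\le1$ and $|\nabla\varphi|\le1/2$. In terms of $v=u+\varphi(u)$, this is an equation of the form (1).

These systems satisfy the sampling and mixing conditions uniformly, for the following reasons. The linear part is stable, so the solution is a stable Ornstein–Uhlenbeck process plus a bounded term. This gives Gaussian tails and a quadratic Lyapunov function.

Theorem 1.1 of Delarue and Menozzi [19] gives two-sided Gaussian bounds on the transition density of such a chain. It requires Lipschitz drifts, uniformly elliptic Hölder noise in $u$, and a Hölder matrix $\partial_u\dot x$ with values in a closed convex set of invertible matrices. Its constants depend only on these data. Thus the time-one density is uniformly bounded above, and uniformly bounded below on bounded sets.

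The Lyapunov function and this minorization are the hypotheses of Harris' theorem [20], which gives
$$|P_t(z,\cdot)-\pi|_{\rm TV}\le C(1+|z|^2)e^{-ct}. \tag{S5}$$
The identity $\pi=\pi P_1$ gives the density bounds. The bi-Lipschitz change from $u$ to $v$ preserves all these properties.

Now fix $0<h\le1/4$ and an integer $M$ larger than a suitable constant. From here on, $h$ and $N$ are unrelated to the estimator. Put
$$\lambda=\sqrt h/M^3,\qquad \varepsilon=\lambda^{s+2},\qquad \phi(u)=\varepsilon\cos(\pi u/\lambda).$$
For $\theta\in\{-1,0,1\}$, the first coordinate follows
$$dx=(u+\theta\phi(u))\,dt,\qquad du=-(x+u)\,dt+dW. \tag{S6}$$
The other coordinates are independent copies with $\theta=0$, and we omit them.

Itô's formula gives $\sigma_\theta=1+\theta\phi'(u)$ and $F_\theta=-(1+\theta\phi'(u))(x+u)+\theta\phi''(u)/2$. By the inverse function theorem,
$$\sigma_\theta=1+\lambda^{s+1}q_1(v/\lambda),\qquad F_\theta=-x-v+\lambda^sq_2(v/\lambda)+\lambda^{s+1}(x+v)\,q_3(v/\lambda),$$
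where the $q_i$ are periodic, with uniformly bounded derivatives of every order. These systems therefore belong to $\mathcal C$.

Since $|u-v|\le\varepsilon$, we have on $K$
$$F_+-F_-=-\pi^2\lambda^s\cos(\pi v/\lambda)+O(\lambda^{s+1}),\qquad D_+-D_-=-4\pi\lambda^{s+1}\sin(\pi v/\lambda)+O(\lambda^{2s+2}).$$
Consequently,
$$\|F_+-F_-\|\ge c\lambda^s,\qquad \|D_+-D_-\|\ge c\lambda^{s+1}. \tag{S7}$$

### 2.2 Straightening the trajectory

The position paths for different $\theta$ have mutually singular laws. A very small deformation removes this singularity.

**Lemma 2.** *Run (S6) from any state for a time $t_1\in[\lambda^2,h]$. There is a path $(\tilde x,\tilde u)$, determined by $(x,u)$, such that:*

1. *$\dot{\tilde x}=\tilde u$, and the two paths have the same initial and final states;*
2. *$|\tilde x-x|\le2\varepsilon t_1$;*
3. *the relative entropy of the law of $(\tilde x,\tilde u)$ with respect to the $\theta=0$ law is at most $C\varepsilon^2/\lambda^2$.*

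*Proof.* Define
$$k(t)=\frac{6t(t_1-t)}{t_1^3},\qquad E(u)=\theta\int_0^{t_1}\phi(u)\,dt,\qquad \tilde u=u+E(u)k,\qquad \tilde x=x(0)+\int_0^t\tilde u.$$
The function $k$ is nonnegative, vanishes at both ends and has integral one. This proves the first two claims.

Let $P_\theta$ be the law of the path $u$. Expressed in terms of this path, the drifts for $\theta$ and for $0$ differ by $\theta\int_0^t\phi(u)$, which is bounded by $\varepsilon$. By Girsanov's theorem, $g=dP_\theta/dP_0$ satisfies $\|g-1\|_{L^4(P_0)}\le C\varepsilon$.

The law $P_0$ is Gaussian, and the Cameron–Martin norm of $k$ satisfies
$$|k|_*^2=\int_0^{t_1}\Big(k'+k+\int_0^tk\Big)^2dt\le Ct_1^{-3}.$$
Let $\xi\sim N(0,|k|_*^2)$ be the associated Gaussian linear functional. The derivative of $E$ in the direction $k$ obeys $|\partial_kE|\le\pi\varepsilon/\lambda<1/2$. So $u\mapsto\tilde u$ is an increasing bijection of each line parallel to $k$. A one-dimensional change of variables on these lines shows that it maps $JP_0$ to $P_0$, where
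$$J=(1+\partial_kE)\exp\big(-E\xi-\tfrac12E^2|k|_*^2\big).$$

We have $|E|\,|k|_*\le C\varepsilon/\sqrt{t_1}\le C\varepsilon/\lambda$. Hence $\|J-1\|_{L^4(P_0)}\le C\varepsilon/\lambda$ and $\|1/J\|_{L^2(P_0)}\le C$. The required entropy is at most
$$\mathrm{KL}(gP_0\,\|\,JP_0)\le\int\frac{(g-J)^2}{J}\,dP_0\le C\varepsilon^2/\lambda^2.\qquad∎$$

## 3 Derivation of the resolution limit

Divide time into *steps* of length $h$, and each step into $M$ equal *slots*. The *record* of a step consists of the exact position at its end, together with frames $x(t_i)+\eta_i$ at fixed times in the step. The $\eta_i$ are independent $N(0,\eta^2)$. We assume that
$$\text{each step contains at most }\eta^2/h^3\text{ such frames.} \tag{S8}$$
There may be none.

**Proposition 3.** *Start (S6) at the origin, with $\theta=0$ in the first step and a fixed sign $\theta=\pm1$ afterwards. Under (S8), the laws of the records of the first $N$ steps for the two signs differ by at most $3N\,8^{-M}$ in total variation.*

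In the proof, we allow $\theta$ to vary from slot to slot.

### 3.1 Reversing the ripple between two gaps

**Lemma 4.** *Suppose that a schedule $\theta(t)$ on $[0,2h]$ vanishes on a slot $I_1$ of the first step and on a slot $I_2$ of the second. Let $\theta'=-\theta$ between these slots and $\theta'=\theta$ elsewhere. From any initial state, the joint laws of the two records and the final state under $\theta$ and $\theta'$ differ by at most $32^{-M}$.*

*Proof.* Choose a Lipschitz function $\psi$ that is zero before $I_1$ and after $I_2$, equals one between them, and has integral zero over each step. On each of the two slots, a linear ramp plus a tent of height $O(M)$ achieves this. Then $\Psi=\int_0^t\psi$ satisfies
$$\Psi(h)=\Psi(2h)=0,\qquad |\Psi|\le Ch,\qquad \int_0^{2h}(\Psi+\psi+\psi')^2dt\le CM^3/h.$$

For real $a$, let $(x^a,u^a)$ solve the $\theta'$ system driven by $W-a\int_0^t(\Psi+\psi+\psi')$. The shifted process $(X,U)=(x^a+a\Psi,\ u^a+a\psi)$ then solves
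$$dX=\big(U+\theta'\phi(U-a\psi)\big)dt,\qquad dU=-(X+U)\,dt+dW.$$
At $a=0$, this is the $\theta'$ system. At every odd multiple of $\lambda$ it is exactly the $\theta$ system, because then $\phi(U-a)=-\phi(U)$.

Let $f$, with $|f|\le1$, be a function of the records and the final state. Let $\Phi(a)$ be its expectation for $(X,U)$. The exact positions and the final state are those of $(x^a,u^a)$. The noisy frames are $x^a(t_i)+\eta_i+a\Psi(t_i)$. Thus $a$ acts only through a deterministic shift of the Gaussian inputs $W$ and $\eta_i$. The Cameron–Martin formula gives
$$\Phi(a)=\mathbb E_{\theta'}\big[f\,e^{aS-a^2\operatorname{Var}(S)/2}\big],\qquad S=-\int(\Psi+\psi+\psi')\,dW+\sum_i\frac{\Psi(t_i)\eta_i}{\eta^2}.$$

By (S8), $\operatorname{Var}(S)\le CM^3/h$. The formula extends $\Phi$ to an entire function, with
$$|\Phi(a)|\le\exp\big((\operatorname{Im}a)^2\operatorname{Var}(S)/2\big).$$
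In particular, $\Phi$ is bounded by a constant on the disc of radius $\sqrt h/M^{3/2}$.

The function $\Phi(a)-\Phi(\lambda)$ vanishes at $\lambda,3\lambda,\dots,(2M-1)\lambda$. Each of these $M$ points has modulus at most $2/\sqrt M$ times the radius. Jensen's formula yields
$$|\Phi(0)-\Phi(\lambda)|\le C(2/\sqrt M)^M\le32^{-M}.\qquad∎$$

### 3.2 Inserting the gaps

*Proof of Proposition 3.* Consider the kernel that maps the state at the start of slot $i$ to the noisy frames in that slot and the state at its end. Call it $A_i^\theta$. Products of kernels are read from left to right. They keep all observations and integrate out the unobserved intermediate variables.

Apply Lemma 2 with $t_1=h/M$. Replacing $x$ by $\tilde x$ leaves the final state unchanged. By (S8), it changes the conditional law of the frames by at most $C\varepsilon h\cdot h^{-3/2}\le C\varepsilon/\lambda$. Together with Pinsker's inequality, this gives
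$$|A_i^\pm-A_i^0|_{\rm TV}\le C\varepsilon/\lambda\le1/32.$$

Let $Q_+$, $Q_-$ and $Q_0$ be the kernels of a whole step, whose output is its record and final state. For $S\subset\{1,\dots,M\}$, let $Q_{\pm,S}$ be the kernel with the ripple present only in the slots of $S$. The frame times may vary between steps, so each kernel refers to the step given by its position in a product.

Expanding $\prod_i(A_i^\pm-A_i^0)$, whose norm is at most $32^{-M}$, gives
$$\Big|Q_\pm-\sum_Sc_SQ_{\pm,S}\Big|_{\rm TV}\le32^{-M},\qquad c_S=(-1)^{M-|S|+1}. \tag{S9}$$
Here and below, the sum is over *proper* subsets. Every term therefore has an empty slot.

Let $H_S$ be the kernel with the ripple present on $S$, with sign $+$ before the first empty slot and sign $-$ after it. The signed kernel $H=\sum_Sc_SH_S$ has norm at most $2^M$.

The schedules of $H_SQ_{-,S'}$ and $Q_{+,S}H_{S'}$ differ exactly by a sign reversal between their first empty slots in the two steps. Lemma 4 and (S9) give
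$$|HQ_--Q_+H|_{\rm TV}\le(4^M+2\cdot2^M)\,32^{-M}\le3\cdot8^{-M}.$$
In the same way, both $|Q_0Q_--Q_0H|_{\rm TV}$ and $|HQ_0-Q_+Q_0|_{\rm TV}$ are at most $3\cdot8^{-M}$.

Append one step with $\theta=0$, and move $H$ through the product:
$$Q_0Q_-^{N-1}Q_0\ \to\ Q_0HQ_-^{N-2}Q_0\ \to\ \cdots\ \to\ Q_0Q_+^{N-2}HQ_0\ \to\ Q_0Q_+^{N-1}Q_0.$$
There are $N$ replacements. In each, all other factors are probability kernels, so the error is at most $3\cdot8^{-M}$. Discarding the appended step proves the proposition. ∎

### 3.3 Discreteness and independent errors

Consider independent errors, and distinguish two cases.

- If $\ell_0^2\le\Delta t$, choose $h\in[\ell_0^2/8,\ell_0^2/4]$ with $\Delta t/h$ an integer. All sampled positions are then among the exact positions of the record. Their errors can be added afterwards.
- Otherwise $\Delta t<\ell_0^2$ and $\ell_0^8\le\eta^2\Delta t$. Take $h=\ell_0^2/4$. A step contains at most $h/\Delta t+1\le2\eta^2/\ell_0^6$ frames, so (S8) holds.

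Start the process of Proposition 3 at time $-T_0$, where $T_0$ is a multiple of $h$. By (S5), we can choose $T_0\le C$ so that the law at time zero is within $1/10$ of stationarity, for either sign.

Take $N=\lceil(\tau+T_0)/h\rceil$ and $M=\lceil C_1\log(2+\tau/\ell_0)\rceil$, with $C_1$ large. The data laws of the two stationary systems then differ by at most $1$ in $|\cdot|_{\rm TV}$, so they share at least half of their mass. For one of the two signs, any estimator must have a mean error of at least a quarter of the separation (S7). Thus
$$R_F\ge c(\ell_0/M^3)^s,\qquad R_D\ge c(\ell_0/M^3)^{s+1}.$$
When $\ell=\ell_0$, we have $M\le C\log(2+\tau)$, and these are the bounds of Theorem 1.

The first case works with zero errors too. It therefore also covers arbitrary errors when $\ell=\min\{1,\Delta t^{1/2}\}$.

### 3.4 Finite duration

This bound follows from the standard many-hypothesis argument [15]. Put $\rho=c_1\tau^{-1/(2s+2d)}$, with $c_1$ small. In (S4), take $\varphi=0$, and let the first component of $G$ be a sum of $J\asymp\rho^{-2d}$ disjoint smooth bumps in $K$. Each bump has width $\rho$, height $c\rho^s$ and a free sign. These systems lie in $\mathcal C$.

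The Varshamov–Gilbert lemma provides $e^{cJ}$ sign patterns whose forces are pairwise at distance at least $c\rho^s$. Start these systems at the origin at time $-T_0$. By Girsanov's theorem, the relative entropy between any two of their full path laws is at most
$$C(\tau+T_0)\rho^{2s}\le Cc_1^{2s+2d}J.$$
For small $c_1$, Fano's inequality shows that any rule misidentifies the pattern with average probability at least $1/2$. Passing to stationary initial conditions changes this probability by at most $1/10$. Hence $R_F\ge c\tau^{-s/(2s+2d)}$, for both kinds of error.

## 4 Derivation of the limit for arbitrary errors

We prove Theorem 2(b) with
$$h=\tfrac14\eta^{2/(s+4)},\qquad M=\lceil C_1\log(2+1/\eta)\rceil,\qquad N=\lceil M/(h\eta^2)\rceil,\qquad T=Nh.$$
For $C_1$ large, these choices satisfy
$$\frac{\varepsilon^2h^3}{\lambda^2}\le\frac{\eta^2}{M},\qquad (3N\,8^{-M})^{1/2}\le\frac{\eta^2}M,\qquad \frac1T\le\frac{\eta^2}{M}. \tag{S10}$$
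The separations claimed in the theorem follow from (S7). It remains to couple the two signs.

### 4.1 Coupling on a finite interval

Let $(x^\pm,u^\pm)$ be the processes of Proposition 3 on $[0,T]$. Apply Lemma 2 to every step, and call the resulting position paths $\tilde x^\pm$. They have the same grid values as $x^\pm$, namely
$$\Gamma^\pm=(x^\pm(h),\dots,x^\pm(Nh)).$$

Let $P_0$ now denote the Gaussian law of the position path with $\theta=0$. Straightening preserves the state at the end of every step. The Markov property and the chain rule for entropy therefore give
$$\mathrm{KL}\big(\operatorname{law}(\tilde x^\pm)\,\|\,P_0\big)\le CN\varepsilon^2/\lambda^2.$$
By the chain rule again, the same quantity bounds the mean entropy of $\operatorname{law}(\tilde x^\pm\mid\Gamma^\pm)$ relative to $P_0(\cdot\mid\Gamma^\pm)$.

The conditional law $P_0(\cdot\mid\Gamma)$ is Gaussian. Its Cameron–Martin paths $k$ vanish on the grid, and their norm is $\|k''+k'+k\|_{L^2}$. On each step, Rolle's theorem gives a zero of $k'$, so
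$$\|k\|_{L^2}\le h\|k'\|_{L^2}\le h^2\|k''\|_{L^2}.$$
Since $h\le1/4$, it follows that
$$\|k\|_{L^2}\le2h^2\|k''+k'+k\|_{L^2}. \tag{S11}$$

We now use Talagrand's transport inequality, in its form for Gaussian measures on Banach spaces [21]. It states that a law $\mu$ and a Gaussian law $\gamma$ can be coupled with mean squared Cameron–Martin distance at most $2\,\mathrm{KL}(\mu\|\gamma)$.

Apply it conditionally on $\Gamma^\pm$, and use (S11) and $|\tilde x^\pm-x^\pm|\le2\varepsilon h$. We obtain paths $\bar x^\pm$, with conditional law $P_0(\cdot\mid\Gamma^\pm)$, such that
$$\frac1T\,\mathbb E\int_0^T|x^\pm-\bar x^\pm|^2dt\le C\varepsilon^2h^2+\frac{Ch^4N\varepsilon^2}{T\lambda^2}\le\frac{C\varepsilon^2h^3}{\lambda^2}.$$

The paths $\bar x^+$ and $\bar x^-$ arise from $\Gamma^+$ and $\Gamma^-$ through the same kernel. By Proposition 3, with no noisy frames, they can be coupled to coincide except with probability $3N\,8^{-M}$.

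Glue the three couplings together. On the exceptional event, use Cauchy–Schwarz and the uniformly bounded fourth moments of $x^\pm$. With (S10), this gives
$$\frac1T\,\mathbb E\int_0^T|x^+-x^-|^2dt\le C\eta^2/M. \tag{S12}$$

### 4.2 Coupling for all times

Place independent copies of this coupling on the intervals $[nT,(n+1)T]$, $n\in\mathbb Z$. For each sign, concatenate the increments of the driving noises. This produces two coupled processes $W^\pm$, each of which is a two-sided Brownian motion.

The linear part of (S6) is strictly contracting in a suitable quadratic norm. The ripple has the small Lipschitz constant $\pi\varepsilon/\lambda$. Solutions with the same noise therefore approach each other exponentially, at a uniform rate. In particular, starting in the infinite past defines a stationary solution $(x_*^\pm,u_*^\pm)$ as a time-covariant function of the increments of $W^\pm$.

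On each interval, this solution has the same driving noise as the corresponding copy from Section 4.1. After the first step, it also obeys the same equation. At time $t$ after the start of the interval, their mean squared distance is thus at most $Ce^{-ct}$. Combining this with (S10) and (S12),
$$\frac1T\,\mathbb E\int_0^T|x_*^+-x_*^-|^2dt\le C\eta^2/M+C/T\le\eta^2,$$
provided that $C_1$ is large.

The joint law is invariant under time shifts by $T$. Shift both processes by one independent time, uniform on $[0,T]$. Each marginal law is unchanged, the pair becomes stationary, and the mean squared distance is at most $\eta^2$ at every time. This proves Theorem 2(b). ∎

Finally, suppose that $\ell=\min\{1,\eta^{1/(s+4)}\}$, and use this pair with $\min\{\eta,1\}$ in place of $\eta$. The data $y=x_*^+$ are admissible for both systems. For one of them, any estimator has a mean error of at least half the separation (S7). Since $\ell\ge\tau^{-1/(2s+2d)}$, we have $M\le C\log(2+\tau)$. Together with Sections 3.3 and 3.4, this proves all the lower bounds of Theorem 1. ∎
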